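\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\opt}{\mathrm{opt}}

\title{On the complexity of learning a shortest path\\ from censored route totals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A decision-maker seeks a route (a simple $s$--$t$ path) of least expected cost. She builds her ambiguity set by choosing routes and observing only their total costs. On a complete directed network with $n$ nodes, $n^2$ exact totals solve this problem in polynomial time. We prove that the problem on the same network becomes $NP$-hard when the totals are rounded to any polynomial, in $n$, number of significant digits. Unless $NP=RP$, it is also intractable when totals are not rounded but the arc costs are independent and, for example, exponentially distributed. Both results hold for every adaptive strategy and every approximation ratio $2^{\mathrm{poly}(n)}$. The hard instances have integer expected costs of polynomial bit length that span many orders of magnitude. The obstacle is purely computational: on any directed network with $m$ arcs, $m^2$ totals with $O(\log(n/\varepsilon))$ digits yield a $(1+\varepsilon)$-optimal route, given an $NP$ oracle. Without an oracle, the same scheme runs in polynomial time if the network is acyclic, if it is undirected, or if measured trips may visit each node twice.
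\end{abstract}

\noindent\textbf{Keywords:} shortest path problem; distributionally robust optimization; censored data; bandit feedback; computational complexity

\section{Introduction}\label{sec:intro}

In many routing applications individual arcs cannot be observed. A driver records the duration of a whole trip, and a network operator records the delay between two terminals. These totals are subject to randomness and are known with limited precision.

Ketkov, Prokopyev and Burashnikov \cite{KPB} turn such data into a \textit{distributionally robust shortest path problem} (DRSPP). Each measured route contributes a confidence interval for its expected cost. The intervals become linear expectation constraints of an ambiguity set, and the decision-maker selects a route of least worst-case expected cost. The quality of this route is judged by its \textit{relative expected loss}, the ratio of its true expected cost to the optimal one. The model is intended for repeated use, so that the decision-maker can try routes, tighten the ambiguity set and improve her decisions.

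This raises a basic question. \textit{If the decision-maker is free to choose the routes that she measures, can she reach a near-optimal route efficiently?} One would expect a positive answer, since there are only $|A|$ unknowns, each observation is linear in them, and the nominal problem is solved by Dijkstra's algorithm. We show that on directed networks, with costs encoded in binary, the answer is negative unless $P=NP$. This is so although a small number of rather coarse measurements always contains enough information.

\subsection{Related literature}

\textit{Distributionally robust models.} It is shown in \cite{KPB} that DRSPP is equivalent to a robust shortest path problem with a polyhedral uncertainty set. It is therefore $NP$-hard, even on acyclic networks \cite{Yu}. Later work treats multi-stage decisions \cite{Ketkov23} and Wasserstein ambiguity sets built from incomplete data \cite{Ketkov24}. The hardness of DRSPP concerns an ambiguity set that is part of the input. It does not answer our question, because the decision-maker may choose her own constraints and need not solve a min-max problem at all. Indeed, on acyclic networks our problem turns out to be easy.

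\textit{Learning with end-to-end feedback.} Awerbuch and Kleinberg \cite{AK} learn shortest paths from totals by exploring a well-conditioned basis of paths, called a barycentric spanner. Further results include \cite{Gyorgy,Dani,Zhu} and the recent efficient algorithms with near-optimal regret of Maiti et al.~\cite{Maiti} and Ito et al.~\cite{Ito25}. The latter algorithms are designed for acyclic networks, and \cite{Maiti} handles cycles by allowing walks. Oracle-efficient algorithms \cite{Ito19} apply to general feasible sets. However, they optimize linear functions of arbitrary sign, which for simple paths is $NP$-hard. In this literature errors are additive and are typically measured against the cost of the most expensive route. Network tomography studies which costs are determined by exact totals of simple paths; see \cite{Ma} for undirected networks. We are not aware of an earlier proof that learning a shortest path from totals of freely chosen routes is computationally hard.

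\textit{Techniques.} Our network is a version of the chain of switches that Fortune, Hopcroft and Wyllie \cite{FHW} introduced for the directed two disjoint paths problem. We simulate a learner whose feedback is uninformative until it finds a satisfying assignment. Kane et al.~\cite{Kane} use a simulation of this kind in reinforcement learning. The new ingredient is a family of cost vectors that hides a satisfying assignment from the approximate totals of all routes, except for routes that themselves encode a satisfying assignment.

\subsection{Our approach and contribution}

We consider two kinds of data. In the first, the expected total of a route is \textit{interval-censored}, that is, only its leading binary digits are reported. In the second, each trip returns an exact total of independent random arc costs. Table~\ref{tab:results} summarizes the results for censored data.

\begin{table}[ht]
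\centering\small
\begin{tabular}{llll}
\hline
Network & Measured trips & Totals & Complexity\\
\hline
complete directed & routes & exact & polynomial (Example~\ref{ex:exact})\\
acyclic & routes & censored & polynomial (Theorem~\ref{thm:alg})\\
undirected & routes & censored & polynomial (Theorem~\ref{thm:alg})\\
any directed & two visits per node & censored & polynomial (Theorem~\ref{thm:alg})\\
any directed & routes & censored & easy with an $NP$ oracle (Theorem~\ref{thm:alg})\\
complete directed & routes & censored & $NP$-hard (Theorem~\ref{thm:hard})\\
\hline
\end{tabular}
\caption{The algorithms for censored totals attain relative loss $1+\varepsilon$ with $O(\log(n/\varepsilon))$ digits. Hardness holds for loss $2^{\mathrm{poly}(n)}$ and $\mathrm{poly}(n)$ digits. Costs are encoded in binary.}
\label{tab:results}
\end{table}

The idea behind the negative result is as follows. A shortest route must pass a sequence of nested switches, each in the correct one of two states. To compare the two states of a switch, a route must pass through it and then turn back at a deeper switch. Turning back is so expensive that the difference between the states is lost in rounding. The only simple paths that never turn back encode solutions of a given Boolean formula.

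The paper is organized as follows.
\begin{itemize}
\item Section~\ref{sec:problem} defines the learning problem and relates it to DRSPP.
\item Section~\ref{sec:easy} gives an arc elimination algorithm, which yields all positive results for censored and random totals. Its precision and its number of measurements do not depend on the magnitudes of the costs.
\item Section~\ref{sec:hard} proves hardness for censored totals (Theorem~\ref{thm:hard}) and random totals (Theorem~\ref{thm:noise}). Under the exponential time hypothesis, it also gives a tight exponential bound and shows that costs of polylogarithmic bit length are already hard (Theorem~\ref{thm:eth}).
\item Section~\ref{sec:conclusion} discusses what is not settled here, notably the case of polynomially bounded costs.
\end{itemize}

\noindent\textbf{Notation.} A network $G=(N,A)$ has $n$ nodes, $m$ arcs, a source $s$ and a destination $t\ne s$. It has no loops or parallel arcs, and $t$ is reachable from $s$. A \textit{trip} is an $s$--$t$ walk, and a \textit{route} is a trip without repeated nodes. For a vector $\mathbf h\in\mathbb R^A$ and a walk $P$, we write $h(P)$ for the sum of $h_a$ along $P$, with multiplicities. The part of a route $P$ between nodes $u$ and $v$ is $P[u,v]$, and $+$ denotes concatenation. In an undirected network each element of $A$ has one cost and may be traversed in either direction. Logarithms are to base $2$.

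\section{Problem formulation}\label{sec:problem}

\subsection{The learning problem}

Let $\mathbf c$ be the unknown vector of expected arc costs, and let $\opt$ be the minimum of $c(P)$ over all routes. The \textit{relative loss} of a route $P$ is $c(P)/\opt$. We make two assumptions.

\medskip
\noindent\textbf{A1.} The entries of $\mathbf c$ are integers in $[1,2^L]$, where $L$ is known.

\noindent\textbf{A2.} Only routes can be measured, unless stated otherwise.

\medskip
A \textit{learner} receives $G$ and $L$, measures routes one after another, and returns a route. Each choice may depend on all earlier observations. The learner \textit{attains loss} $\rho$ if, for every $\mathbf c$, the returned route has relative loss at most $\rho$. If the learner or the data are random, then this must happen with probability at least $2/3$. The learner is \textit{efficient} if its running time is polynomial in $n$ and $L$.

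\subsection{Observations and the ambiguity set}

For a positive integer $z$, let $\lfloor z\rfloor_B$ be obtained by keeping the $B$ leading binary digits of $z$ and replacing the others with zeros. Thus $0\le z-\lfloor z\rfloor_B\le 2^{1-B}z$.

\medskip
\noindent\textbf{Model C (censored totals).} A measurement of $P$ returns $\lfloor c(P)\rfloor_B$.

\medskip
\noindent\textbf{Model R (random totals).} A measurement of $P$ returns $\sum_{a\in P}c_a\xi_a$. Here the $\xi_a$ are fresh independent copies of a fixed random variable $\xi\ge0$ with mean $1$ and finite variance. We assume that $\xi$ has a density of finite total variation $V$ on $\mathbb R$. We also assume that $\xi$ can be sampled with error $2^{-l}$, and failure probability $2^{-l}$, in time polynomial in $l$. Exponential and uniform distributions are examples. The learner may read as many digits of an observation, in fixed-point binary notation, as its running time permits.

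\medskip
In Model~C each observation is a pair of linear expectation constraints of the type used in \cite{KPB}. If $\mathcal S$ is the set of expected cost vectors consistent with the observations, then DRSPP reads
\begin{equation}\label{F1}\tag{\textbf{F1}}
\min_{P\text{ route}}\ \max_{\overline{\mathbf c}\in\mathcal S}\ \overline c(P).
\end{equation}

\begin{remark}\label{rem:dro}
Suppose that a deterministic learner attains loss $\rho$ in Model~C and returns $\widehat P$. It behaves identically for all $\overline{\mathbf c}\in\mathcal S$. Hence $\overline c(\widehat P)\le\rho\,\overline c(P)$ for all $\overline{\mathbf c}\in\mathcal S$ and all routes $P$, so $\widehat P$ solves \eqref{F1} within a factor of $\rho$. Conversely, every procedure that alternates between measuring routes and optimizing over some ambiguity set is a learner. Our negative results apply to all such procedures.
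\end{remark}

Without censoring, complete networks present no difficulty.

\begin{example}\label{ex:exact}
Let $G$ be the complete directed network, and let $B\ge L+\log n$, so that all totals are exact. Measure the fewer than $n^2$ routes with at most three arcs. For distinct $u,v\notin\{s,t\}$ set
\begin{gather*}
\widehat c_{st}=c(s\to t),\qquad \widehat c_{sv}=0,\qquad \widehat c_{vt}=c(s\to v\to t),\\
\widehat c_{uv}=c(s\to u\to v\to t)-c(s\to v\to t).
\end{gather*}
Let $\pi_s=\pi_t=0$, and let $\pi_v=c_{sv}$ for the other nodes. Then $\widehat c_{uv}=c_{uv}+\pi_u-\pi_v$ on every arc that neither enters $s$ nor leaves $t$. On these arcs $\widehat{\mathbf c}$ and $\mathbf c$ give the same cost to each route and each cycle. The Bellman--Ford algorithm applied to $\widehat{\mathbf c}$ therefore returns an optimal route.
\end{example}

\section{Polynomially solvable cases}\label{sec:easy}

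The construction in Example~\ref{ex:exact} fails under censoring, because the measured routes may be far more expensive than the optimal one. In this section we remove expensive arcs one at a time, until the remaining routes have costs comparable with $\opt$.

\subsection{Arc elimination}

Let $H$ be a subnetwork of $G$ that contains a route, and let $\lambda\ge1$. A \textit{$\lambda$-test family} for $H$ is a nonempty set $\mathcal F$ of trips in $H$, each with at most $2n$ arcs, such that
\begin{equation}\label{eq:test}
|h(P)|\le\lambda\max_{F\in\mathcal F}|h(F)|\qquad\text{for all }\mathbf h\in\mathbb R^A\text{ and all routes }P\text{ of }H.
\end{equation}

Fix $\varepsilon\in(0,1]$ and put $\eta=\varepsilon/(128n\lambda)$. Suppose that a measurement of a trip $F$ returns a number $b_F$ with
\begin{equation}\label{eq:rel}
|b_F-c(F)|\le\eta\,c(F).
\end{equation}
The \textit{elimination algorithm} starts with $H=G$ and repeats the following round.
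\begin{enumerate}
\item Measure a $\lambda$-test family $\mathcal F$ for $H$. Put $\Theta=\max_{F\in\mathcal F}b_F$ and $\Delta=4\lambda\eta\Theta$.
\item By linear programming, find $\widehat{\mathbf c}\ge0$ such that $|\widehat c(F)-b_F|\le2\eta\Theta$ for all $F\in\mathcal F$.
\item Find a shortest route $\widehat P$ of $H$ under $\widehat{\mathbf c}$, and an arc $a$ of $H$ with the largest value $\widehat c_a$.
\item If $\widehat c_a>\widehat c(\widehat P)+2\Delta$, then delete $a$ from $H$. Otherwise stop and return $\widehat P$.
\end{enumerate}

\begin{lemma}\label{lem:elim}
The elimination algorithm stops after at most $m$ rounds and returns a route of relative loss at most $1+\varepsilon$.
\end{lemma}

\begin{proof}
By \eqref{eq:rel} we have $c(F)\le2\Theta$ for all $F\in\mathcal F$, so $\mathbf c$ is feasible in Step~2. Thus $|\widehat c(F)-c(F)|\le4\eta\Theta$ on $\mathcal F$, and \eqref{eq:test} gives
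\[
|\widehat c(P)-c(P)|\le\Delta=\frac{\varepsilon\Theta}{32n}\qquad\text{for all routes }P\text{ of }H.
\]
If $a$ is deleted, then every route $P$ of $H$ through $a$ satisfies
\[
c(P)\ge\widehat c_a-\Delta>\widehat c(\widehat P)+\Delta\ge c(\widehat P).
\]
Hence $H$ always contains all optimal routes of $G$, and there are at most $m$ rounds.

Consider the last round. A trip $F$ with $b_F=\Theta$ has $\widehat c(F)\ge\Theta/2$ and at most $2n$ arcs, so $\widehat c_a\ge\Theta/(4n)$. The stopping condition yields
\[
\opt\ge\widehat c(\widehat P)-\Delta\ge\widehat c_a-3\Delta\ge\frac{5\Theta}{32n}.
\]
Therefore $c(\widehat P)\le\widehat c(\widehat P)+\Delta\le\opt+2\Delta\le(1+\varepsilon)\,\opt$.
\end{proof}

\subsection{Construction of the test families}

The first two constructions are standard. The second is the barycentric spanner of \cite{AK}.

\begin{lemma}\label{lem:walk}
For a directed network one can compute, in polynomial time, a $2n$-test family of at most $m$ trips, each visiting every node at most twice. In an acyclic network these trips are routes.
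\end{lemma}

\begin{proof}
Discard the arcs that enter $s$ or leave $t$, and then the nodes that lie on no trip. Let $S_v$ be the $s$--$v$ path in a spanning out-tree rooted at $s$. Let $T_v$ be the $v$--$t$ path in a spanning in-tree rooted at $t$. The family consists of the trips $F_{uv}=S_u+(u,v)+T_v$, one for each remaining arc. For $v\ne s$ it contains $S_v+T_v$, which corresponds to the last arc of $S_v$. Every route $P$ satisfies
\[
h(P)=\sum_{(u,v)\in P}h(F_{uv})-\sum_{v\in P,\ v\ne s,t}h(S_v+T_v),
\]
and the right-hand side has fewer than $2n$ terms.
\end{proof}

\begin{lemma}\label{lem:oracle}
For a directed network one can compute, in polynomial time with an $NP$ oracle, a $2m$-test family of at most $m$ routes.
\end{lemma}

\begin{proof}
Identify routes with their incidence vectors. With the oracle we can find a route outside a given rational subspace, if there is one. This gives routes $F_1,\dots,F_d$, $d\le m$, that form a basis of the span of all routes. While some route has a coordinate of absolute value greater than $2$ in this basis, find it with the oracle and exchange it for the corresponding $F_i$. Each exchange multiplies the Gram determinant of the basis by more than $4$. This determinant is a positive integer, and it is at most $n^d$ by Hadamard's inequality. So there are $O(m\log n)$ exchanges. At the end all coordinates of all routes lie in $[-2,2]$, which implies \eqref{eq:test}.
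\end{proof}

For undirected networks we use two classical facts. First, suppose that every node lies on a route. Then one can number the nodes in polynomial time so that $s$ is the lowest, $t$ is the highest, and every other node has both a lower and a higher neighbor \cite{EvenTarjan}. This is called an \textit{$st$-numbering}. Second, for a fixed number of terminal pairs, one can find internally disjoint paths joining the pairs, or decide that none exist, in polynomial time \cite{RS}. The four-route configuration below resembles the one used to identify a link in \cite{Ma}.

\begin{lemma}\label{lem:undirected}
For an undirected network one can compute, in polynomial time, an $8n^3$-test family of at most $m+2n^2$ routes.
\end{lemma}

\begin{proof}
Keep only the nodes and edges that lie on a route. They are found by adding the edge $st$, if it is absent, and taking the block that contains it. Compute an $st$-numbering and identify the nodes with their numbers. Orient each edge upwards and apply Lemma~\ref{lem:walk}. This gives ascending paths $S_v$, $T_v$ and ascending routes $F_{uv}$.

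An inner node of a route is a \textit{peak} if it is higher than both of its neighbors on the route, and a \textit{valley} if it is lower than both. Peaks and valleys are called \textit{turns}. Define $\boldsymbol\tau(P)\in\mathbb R^N$ to be $1$ at the peaks of $P$, $-1$ at its valleys, and $0$ elsewhere. Let $\mathbf e_v$ be the unit vector of node $v$.

\smallskip
\textit{Step 1: the family.} Let $s<u<v<t$. Call the pair $(u,v)$ \textit{reversible} if some route $R$ has the following properties:
\begin{itemize}
\item $R$ visits $v$ before $u$;
\item the nodes of $R$ below $u$ form an ascending initial segment;
\item the nodes of $R$ above $v$ form an ascending final segment.
\end{itemize}
To find such a route, merge all nodes below $u$ into $s$ and all nodes above $v$ into $t$. Then look for internally disjoint $s$--$v$, $v$--$u$ and $u$--$t$ paths that together form a route. If this route starts with an edge from $w<u$ and ends with an edge into $w'>v$, extend it by $S_w$ and $T_{w'}$. Every $R$ as above gives three such paths, so the test is exact.

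Given $R$, define
\[
R^1=S_u+R[u,t],\qquad R^2=R[s,v]+T_v,\qquad R^3=S_u+R[v,u]^{-1}+T_v,
\]
where the exponent $-1$ denotes reversal. These are routes, because $R[v,t]$ has no node below $u$ and $R[s,u]$ has no node above $v$. For the same reason $v$ is a peak of $R$ and $u$ is a valley of $R$. Neither is a turn of $R^1$, $R^2$ or $R^3$. Every other turn of $R$ appears, with the same type, in exactly one of these three routes, and they have no further turns. Hence
\begin{equation}\label{eq:four}
\boldsymbol\tau(R)-\boldsymbol\tau(R^1)-\boldsymbol\tau(R^2)-\boldsymbol\tau(R^3)=\mathbf e_v-\mathbf e_u.
\end{equation}
Let $\mathcal F$ consist of all routes $F_{uv}$ and one quadruple $R,R^1,R^2,R^3$ for each reversible pair.

\smallskip
\textit{Step 2: for every route $P$, the vector $\boldsymbol\tau(P)$ lies in the span of the vectors $\mathbf e_v-\mathbf e_u$ of the reversible pairs.} We use induction on the number of turns. The claim is trivial if there are none. Otherwise the turns alternate, starting with a peak and ending with a valley. Let $u$ be the lowest valley and $v$ the highest peak, so that $u<v$. Every node after the first peak is at least as high as some valley. Thus the nodes of $P$ below $u$ form an ascending initial segment. Similarly, the nodes above $v$ form an ascending final segment.

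If $P$ visits $v$ before $u$, then $(u,v)$ is reversible and \eqref{eq:four} holds with $R=P$. The other three routes in \eqref{eq:four} have fewer turns than $P$, and the claim follows. If $P$ visits $u$ before $v$, then
\[
\boldsymbol\tau(P)=\boldsymbol\tau(S_u+P[u,t])+\boldsymbol\tau(P[s,v]+T_v)-\boldsymbol\tau(S_u+P[u,v]+T_v).
\]
Again the three trips on the right are routes with fewer turns.

\smallskip
\textit{Step 3: the estimate.} By scaling, it suffices to prove $|h(P)|\le8n^3$ whenever $|h(F)|\le1$ for all $F\in\mathcal F$. Put $\pi_v=h(S_v)$, so that $\pi_s=0$ and $|\pi_t|\le1$. For each edge $uv$ with $u<v$,
\[
|h_{uv}-(\pi_v-\pi_u)|=|h(F_{uv})-h(S_v+T_v)|\le2.
\]
The sum of $\pi_v-\pi_u$ over the edges $uv$, $u<v$, of a route $P$ equals $\pi_t-\pi_s+2\boldsymbol\pi^\top\boldsymbol\tau(P)$. Therefore
\begin{equation}\label{eq:turn}
|h(P)-2\boldsymbol\pi^\top\boldsymbol\tau(P)|\le2n.
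\end{equation}
In particular, $|\boldsymbol\pi^\top\boldsymbol\tau(F)|\le n+\frac12$ for $F\in\mathcal F$. By \eqref{eq:four}, $|\pi_v-\pi_u|\le4n+2$ for every reversible pair.

Consider the graph whose edges are the reversible pairs. Within one of its components, $\boldsymbol\pi$ varies by at most $(n-1)(4n+2)$. By Step~2, the entries of $\boldsymbol\tau(P)$ sum to zero on each component. Hence $|\boldsymbol\pi^\top\boldsymbol\tau(P)|\le n(n-1)(4n+2)$, and \eqref{eq:turn} gives $|h(P)|\le8n^3$.
\end{proof}

We can now state the main result of this section.

\begin{theorem}\label{thm:alg}
Let $\varepsilon\in(0,1]$ be rational. In Model~C with $B\ge\log(n^4/\varepsilon)+11$, there is an efficient deterministic learner that attains loss $1+\varepsilon$ in each of the following cases:
\begin{enumerate}
\item[(i)] $G$ is acyclic;
\item[(ii)] $G$ is undirected;
\item[(iii)] $G$ is directed, and measured trips may visit each node twice;
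\item[(iv)] $G$ is directed, and the learner has an $NP$ oracle.
\end{enumerate}
It makes at most $m(m+2n^2)$ measurements in case (ii), and at most $m^2$ in the other cases. In Model~R, each of the four cases admits an efficient learner that attains loss $1+\varepsilon$ with a number of measurements that is polynomial in $n/\varepsilon$ and independent of $L$.
\end{theorem}

\begin{proof}
Each case is preserved when arcs are deleted. Lemmas~\ref{lem:walk}--\ref{lem:undirected} provide test families of the stated sizes with $\lambda=8n^3$. Then $\eta=\varepsilon/(1024n^4)\ge2^{1-B}$, so \eqref{eq:rel} holds in Model~C and Lemma~\ref{lem:elim} applies.

In Model~R let $\sigma^2$ be the variance of $\xi$. An observation of $F$ has mean $c(F)$ and standard deviation at most $\sigma c(F)$. By Chebyshev's inequality, the average of $\lceil16\sigma^2/\eta^2\rceil$ observations has relative error at most $\eta/2$ with probability at least $3/4$. Take the median of $O(\log n)$ such averages, computed with absolute error at most $\eta/2$. By Hoeffding's inequality and the union bound, with probability at least $2/3$ the resulting estimates satisfy \eqref{eq:rel} throughout the algorithm.
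\end{proof}

\section{General case}\label{sec:hard}

We now show that the oracle in Theorem~\ref{thm:alg}(iv) cannot be avoided.

\subsection{A network with a hidden shortest route}

Let $\varphi$ be a 3-CNF formula with $\mu$ clauses and $\nu$ variables, each of which occurs in $\varphi$. Number the occurrences of literals by $i=1,\dots,k$, where $k=3\mu$. Following the plan of \cite{FHW}, we build a network $G_\varphi$ with one switch for each occurrence.

\smallskip
\textit{Switches.} Take nodes $p_1,\dots,p_{k+1}$ and $r_1,\dots,r_{k+1}$, with $s=p_1$ and $t=r_1$. Switch $i$ has eight nodes of its own, $\alpha_b,\beta_b,\gamma_b,\delta_b$ for $b\in\{0,1\}$; we omit their index $i$. For each $b$ it contains the arcs of three paths:
\[
\begin{array}{ll}
\text{the outward lane} & O_{i,b}:\quad p_i\to\alpha_b\to\beta_b\to p_{i+1},\\
\text{the return lane} & R_{i,b}:\quad r_{i+1}\to\delta_b\to\alpha_{1-b}\to r_i,\\
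\text{the inner lane} & I_{i,b}:\quad \beta_b\to\gamma_b\to\delta_b.
\end{array}
\]

\textit{Formula part.} Let $w_0=p_{k+1}$ and $w_{\nu+\mu}=r_{k+1}$, and add nodes $w_1,\dots,w_{\nu+\mu-1}$. We connect these nodes and the inner lanes by new arcs.
\begin{itemize}
\item For each variable $j$ and each of its two values, form a chain from $w_{j-1}$ to $w_j$. The chain passes in series through the lanes $I_{i,1}$ of all occurrences $i$ of this variable that the value makes false. If there are none, the chain is a single arc.
\item For each clause $l$, form three branches from $w_{\nu+l-1}$ to $w_{\nu+l}$. There is one branch through $I_{i,0}$ for each occurrence $i$ in the clause.
\end{itemize}
The new arcs enter the eight nodes of a switch only at $\beta_0,\beta_1$, and leave them only at $\delta_0,\delta_1$. The network $G_\varphi$ has at most $12k$ nodes and $O(k)$ arcs.

A route \textit{passes switch $i$ in state $b$} if it contains $O_{i,b}$ and $R_{i,b}$. It \textit{exits at switch $i$} if it contains, for some $b$, one of the paths
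\[
\begin{array}{ll}
\text{short exit:} & p_i\to\alpha_b\to r_i,\\
\text{long exit:} & p_i\to\alpha_b\to\beta_b\to\gamma_b\to\delta_b\to\alpha_{1-b}\to r_i.
\end{array}
\]
A route of $G_\varphi$ is \textit{full} if it passes all $k$ switches.

\begin{lemma}\label{lem:routes}
Every route of $G_\varphi$ that is not full passes switches $1,\dots,j-1$, exits at switch $j$ for some $j\le k$, and contains no other arcs.
\end{lemma}

\begin{proof}
Let $Q$ be a simple $p_i$--$r_i$ path, where $i\le k$. It starts with $p_i\to\alpha_b$ for some $b$. If the next node is $r_i$, then $Q$ is a short exit. Otherwise the next node is $\beta_b$. The in-neighbors of $r_i$ are $\alpha_0$ and $\alpha_1$, so $Q$ ends with $\alpha_{1-b}\to r_i$. The in-neighbors of $\alpha_{1-b}$ are $p_i$ and $\delta_b$, so $Q$ ends with $\delta_b\to\alpha_{1-b}\to r_i$.

The out-neighbors of $\beta_b$ are $\gamma_b$ and $p_{i+1}$. If $Q$ continues to $\gamma_b$, then it continues to $\delta_b$ and is a long exit. Otherwise $Q$ starts with $O_{i,b}$. It then avoids $\gamma_b$, whose only in-neighbor is $\beta_b$, and so it reaches $\delta_b$ from $r_{i+1}$. In this case $Q=O_{i,b}+Q'+R_{i,b}$ for a simple $p_{i+1}$--$r_{i+1}$ path $Q'$. Applying the argument for $i=1,2,\dots$ proves the lemma.
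\end{proof}

\begin{lemma}\label{lem:sat}
If $G_\varphi$ has a full route, then $\varphi$ is satisfiable. Conversely, fix a satisfying assignment, and let $x_i\in\{0,1\}$ be the truth value of occurrence $i$. Then some full route passes each switch $i$ in state $x_i$.
\end{lemma}

\begin{proof}
Let a full route pass switch $i$ in state $b_i$. Its outward and return lanes contain all nodes $p_i$ and $r_i$, and the nodes $\alpha_0,\alpha_1,\beta_{b_i},\delta_{b_i}$ of every switch $i$. Hence its part between $w_0$ and $w_{\nu+\mu}$ uses only new arcs and inner lanes, and it cannot use $I_{i,b_i}$. This part follows one chain for each variable, which defines an assignment. If the assignment makes occurrence $i$ false, then the route uses $I_{i,1}$, so $b_i=0$. In each clause the route uses some lane $I_{i,0}$, so $b_i=1$ and occurrence $i$ is true. Thus the assignment satisfies $\varphi$.

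For the converse, take the lanes $O_{i,x_i}$ and $R_{i,x_i}$, the chains of the given assignment, and the branch of one true occurrence in each clause. The only inner lanes used are of the form $I_{i,1-x_i}$. They are disjoint from the chosen outward and return lanes, so the result is a route.
\end{proof}

\textit{Costs.} Let $G$ be any directed network on $n$ nodes that contains $G_\varphi$ and has the same $s$ and $t$. The cases of interest are $G=G_\varphi$ and the complete network. By a full route of $G$ we mean a full route of $G_\varphi$. Let $K\ge2$ be a power of two. For $\mathbf x\in\{0,1\}^k$ define the cost vector $\mathbf c^{\mathbf x}$ as follows:
\begin{itemize}
\item in switch $i$, the four arcs
\begin{equation}\label{eq:pen}
(p_i,\alpha_{1-x_i}),\qquad(\alpha_{x_i},r_i),\qquad(\beta_{x_i},\gamma_{x_i}),\qquad(\gamma_{x_i},\delta_{x_i})
\end{equation}
have cost $K^i$;
\item all other arcs of $G_\varphi$ have cost $1$;
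\item all arcs outside $G_\varphi$ have cost $K^{k+1}$.
\end{itemize}
The next lemma shows that the dominant part of the cost of a route does not depend on $\mathbf x$, unless the route is full.

\begin{lemma}\label{lem:hide}
\begin{enumerate}
\item[(i)] If $\mathbf x$ comes from a satisfying assignment as in Lemma~\ref{lem:sat}, then $\opt<n$ under $\mathbf c^{\mathbf x}$.
\item[(ii)] For each route $P$ of $G$ that is not full, one can compute integers $j,\kappa\ge1$ in polynomial time such that the following holds for every $\mathbf x\in\{0,1\}^k$. Under $\mathbf c^{\mathbf x}$, exactly $\kappa$ arcs of $P$ have cost $K^j$, and all its other arcs have cost at most $K^{j-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) The route constructed in Lemma~\ref{lem:sat} meets switch $i$ only in the lanes $O_{i,x_i}$, $R_{i,x_i}$ and possibly $I_{i,1-x_i}$. These contain none of the arcs \eqref{eq:pen}, so all arcs of the route have cost $1$.

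(ii) If $P$ has arcs outside $G_\varphi$, let $j=k+1$ and let $\kappa$ be their number. Otherwise let $j$ be the switch at which $P$ exits. By Lemma~\ref{lem:routes}, the arcs of $P$ outside the exit belong to earlier switches and cost at most $K^{j-1}$. The arcs of cost $K^j$ on the exit are listed in Table~\ref{tab:exit}, and its other arcs have cost $1$. We obtain $\kappa=1$ for a short exit and $\kappa=2$ for a long exit, whatever the value of $x_j$.
\end{proof}

\begin{table}[ht]
\centering\small
\begin{tabular}{lcc}
\hline
Exit starting with $p_j\to\alpha_b$ & $x_j=b$ & $x_j=1-b$\\
\hline
short & $(\alpha_b,r_j)$ & $(p_j,\alpha_b)$\\
long & $(\beta_b,\gamma_b),\ (\gamma_b,\delta_b)$ & $(p_j,\alpha_b),\ (\alpha_{1-b},r_j)$\\
\hline
\end{tabular}
\caption{The arcs of cost $K^j$ on the exits of switch $j$.}
\label{tab:exit}
\end{table}

\begin{example}
Let $K=2^{10}$. A route that passes switch $1$ in state $b$ and takes a short exit at switch $2$ costs $K^2+7$ if $b=x_1$, and $K^2+2K+5$ otherwise. One exact total therefore reveals $x_1$, and deeper exits reveal $x_2,x_3,\dots$ in turn. With $B\le9$ digits, however, both totals are reported as $2^{20}$.
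\end{example}

\subsection{Complexity of learning}

Throughout this subsection $B=B(n)$ is any integer-valued function, computable in time polynomial in $n$, such that $\log n\le B(n)\le n^{O(1)}$. The next theorem is our main result.

\begin{theorem}\label{thm:hard}
Consider Model~C with $B(n)$ digits on complete directed networks. Unless $P=NP$, no efficient deterministic learner attains loss $2^{B(n)}$. Unless $NP=RP$, no efficient randomized learner does.
\end{theorem}

\begin{proof}
Given $\varphi$, let $G$ be the complete network on the nodes of $G_\varphi$. Set
\[
K=2^{2B}\ge n2^B,\qquad L=2B(k+1).
\]
Every vector $\mathbf c^{\mathbf x}$ satisfies \textbf{A1}, and $L$ is polynomial in $k$.

Let $P$ be a route that is not full, with $j$ and $\kappa$ as in Lemma~\ref{lem:hide}. Put $U=2^{-B}K^j$, which is a power of two. Then
\[
c^{\mathbf x}(P)=\kappa K^j+z,\qquad 0\le z<nK^{j-1}\le U.
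\]
Since $\kappa K^j$ is a multiple of $U$, the numbers $c^{\mathbf x}(P)$ and $\kappa K^j$ have the same binary digits in all positions of weight at least $U$. Since $\kappa K^j\ge2^BU$, these positions include the $B$ leading ones. Consequently,
\begin{equation}\label{eq:same}
\lfloor c^{\mathbf x}(P)\rfloor_B=\lfloor\kappa K^j\rfloor_B\qquad\text{for every }\mathbf x\in\{0,1\}^k.
\end{equation}

Suppose that an efficient learner attains loss $2^B$. Run it on $(G,L)$, up to its time bound, and answer each measurement of a route that is not full by the right-hand side of \eqref{eq:same}. Accept $\varphi$ as soon as the learner measures or returns a full route. Reject $\varphi$ if this never happens. The simulation takes time polynomial in $k$.

If $\varphi$ is unsatisfiable, then by Lemma~\ref{lem:sat} there is no full route, and we reject. Now let $\varphi$ be satisfiable, and let $\mathbf x$ come from a satisfying assignment. By \eqref{eq:same}, the simulation coincides with a true run on $\mathbf c^{\mathbf x}$ until a full route is measured. By Lemma~\ref{lem:hide}, every route that is not full costs at least
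\[
K\ge n2^B>2^B\opt.
\]
A successful run must therefore return a full route, and so we accept. For a randomized learner we accept with probability at least $2/3$. Thus 3-SAT belongs to $P$, or to $RP$, respectively.
\end{proof}

\begin{corollary}
Fix a rational $\varepsilon\in(0,1]$, and suppose that $B(n)\ge\log(n^4/\varepsilon)+11$. In Model~C, an efficient deterministic learner that attains loss $1+\varepsilon$ on all directed networks exists if and only if $P=NP$.
\end{corollary}

\begin{proof}
Combine Theorems~\ref{thm:alg}(iv) and~\ref{thm:hard}.
\end{proof}

\begin{remark}
The model of \cite{KPB} also allows prior information on individual arcs. The proof of Theorem~\ref{thm:hard} is unchanged if the learner is told the exact cost of every arc outside the switches, and the interval $[1,K^i]$ for each arc of switch $i$. This information does not depend on $\mathbf x$.
\end{remark}

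Random variation of the arc costs has the same effect as censoring.

\begin{theorem}\label{thm:noise}
Consider Model~R on complete directed networks. Unless $NP=RP$, no efficient learner attains loss $2^{B(n)}$. In particular, this holds for independent exponentially distributed arc costs.
\end{theorem}

\begin{proof}
We use the same network, with $K=2^{B+n}\ge n2^B$ and $L=(B+n)(k+1)$. Let $T$ bound the running time of the learner, so that $T$ is polynomial in $n$. If the learner measures a route $P$ that is not full, we answer with a sample of
\[
X=K^j(\xi_1+\dots+\xi_\kappa),
\]
where $j$ and $\kappa$ are as in Lemma~\ref{lem:hide}. We accept as soon as a full route is measured or returned. As before, an unsatisfiable formula is never accepted.

Let $\mathbf x$ come from a satisfying assignment. By Lemma~\ref{lem:hide}, a true observation of $P$ under $\mathbf c^{\mathbf x}$ is distributed as $X+Y$, where $Y\ge0$ is independent of $X$ and $\mathbb E\,Y\le nK^{j-1}$. The density $f$ of $\xi$ has total variation $V$, so
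\[
\int_{\mathbb R}|f(z-y)-f(z)|\,\mathrm dz\le V|y|\qquad\text{for all }y\in\mathbb R.
\]
Condition on $Y,\xi_2,\dots,\xi_\kappa$, and apply this inequality to $\xi_1$ with $y=Y/K^j$. It follows that the total variation distance between $X+Y$ and $X$ is at most
\[
\frac{V\,\mathbb E\,Y}{2K^j}\le\frac{Vn}{2K}.
\]
Couple the true and the simulated answers one at a time. The two runs then agree, until a full route is measured, except with probability at most $TVn/(2K)=o(1)$.

The learner reads at most $T$ fractional digits of each observation. Since $X$ has a density of bounded variation, sampling it with a sufficiently large polynomial number of digits reproduces these digits, except with exponentially small probability. A successful true run returns a full route, because $K\ge n2^B$. Hence a satisfiable formula is accepted with probability at least $2/3-o(1)$, and 3-SAT belongs to $RP$.
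\end{proof}

Finally, we quantify the running time and the range of costs involved. The \textit{exponential time hypothesis} (ETH) implies, by the sparsification lemma \cite{IPZ}, that no deterministic algorithm decides 3-SAT with $\mu$ clauses in time $2^{o(\mu)}$.

\begin{theorem}\label{thm:eth}
Assume ETH, and consider deterministic learners that attain loss $2^{B(n)}$ in Model~C with $B(n)$ digits.
\begin{enumerate}
\item[(i)] No such learner runs in time $2^{o(m)}L^{O(1)}$ on all directed networks without isolated nodes.
\item[(ii)] For every fixed $\theta>0$, no such learner is efficient on complete directed networks, even if $L\le B(n)(\log n)^{1+\theta}$.
\end{enumerate}
\end{theorem}

\begin{proof}
The simulation in the proof of Theorem~\ref{thm:hard} is valid for every network $G$ that contains $G_\varphi$, with $K=2^{2B}$ and $L=2B(k+1)$.

For (i) take $G=G_\varphi$. Then $m=O(\mu)$ and $L$ is polynomial in $\mu$, so the simulation decides $\varphi$ in time $2^{o(\mu)}$.

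For (ii) take the complete network with $\log n=\lceil(2k+2)^{1/(1+\theta)}\rceil$. For large $k$ we have $n\ge12k$, so this network contains $G_\varphi$. Moreover, $L=B(2k+2)\le B(\log n)^{1+\theta}$. The simulation takes time $n^{O(1)}=2^{o(\mu)}$.
\end{proof}

\begin{remark}
Part (i) is tight up to the constant in the exponent, since one can measure all of the at most $2^m$ routes and return the cheapest one observed. Part (ii) should be compared with Example~\ref{ex:exact}. On complete networks, costs with $B-\log n$ bits are easy, while costs with $B(\log n)^{1+\theta}$ bits are hard under ETH. For the precision used in Theorem~\ref{thm:alg} with fixed $\varepsilon$, costs with $O((\log n)^{2+\theta})$ bits are thus already hard.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

We have studied a decision-maker who refines her ambiguity set by measuring routes of her own choice. On every network, polynomially many totals with logarithmically many digits determine a near-optimal route. She can find the right routes to measure in polynomial time if the network is acyclic or undirected, or if her trips may visit each node twice. With simple routes in a directed network the task is $NP$-hard, even if the network is complete and only a very rough approximation is required. This difficulty does not come from the min-max criterion, and no other choice of ambiguity set removes it.

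Our hard instances use costs whose largest-to-smallest ratio is superpolynomial. They do not rule out polynomial-time learning with polynomially bounded costs, with additive error relative to the most expensive route, or from exact totals on general directed networks. It would also be useful to study networks with few one-way arcs, and two-way networks in which opposite arcs have comparable costs. Both lie between the tractable and the hard cases identified here.

\end{document}
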